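# The Exact Cost of Finite Termination with Limited Storage, With or Without the Transpose

Claude

*Autonomous unpublished manuscript*

## Abstract

Early termination of quasi-Newton methods on nonsymmetric linear systems is obtained either from products with the transpose or from stored past directions. This paper determines what these two resources can achieve in any algorithm. Consider the systems that GMRES solves in $k\ge2$ steps, in dimension $n>10(k+1)^4$ and in exact arithmetic. We prove that the least number of products with $A$ and $A^\top$ with which an algorithm storing $m\ge2$ vectors can solve an open set of these systems is exactly $k-1+\lceil (k-1)/m\rceil$. The stored data may be arbitrary smooth nonlinear functions of earlier results. The optimum is attained without the transpose, and a transposed product saves only about $1/m$ of a product with $A$. The proof converts an arbitrary algorithm into a matrix polynomial recurrence with the same storage.

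## 1 Introduction

We study the exact solution of
$$
Ax=b,\qquad A\in\mathbb R^{n\times n}\text{ nonsingular},
$$
from *direct products* $v\mapsto Av$ and *transposed products* $u\mapsto A^\top u$. Let $\mathcal K_j=\operatorname{span}\{b,\dots,A^{j-1}b\}$. The *grade* of the system is the least $k$ with $A^kb\in\mathcal K_k$. Started from zero, GMRES [15] solves a system of grade $k$ with $k$ products, and it stores about $k$ vectors. For symmetric positive definite $A$, conjugate gradients achieves the same count with a fixed number of vectors.

For general $A$, the known methods with fixed storage need more products. BiCG [6] uses about $k$ products of each kind. IDR($s$) [18] stores $O(s)$ vectors and generically terminates within $n+n/s$ direct products. The block Wiedemann method [3] also exchanges storage for products.

Quasi-Newton methods face the same choice. Broyden's "good" method (BGM) can take $2n$ steps [7]. Ji [9] recently gave a unified framework with two ways of forcing the matrices $B_j$ to reach $A$ after at most $n$ updates.

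- The *image operator* for BGM is $(B_j-A)^\top$. Like the adjoint Broyden methods [16], it requires transposed products.
- The *projection operator* removes from each step its component in the span of all earlier steps, as in [8]. It requires growing storage, so the practical algorithms of [9] keep only a window of $d$ steps.

**Motivation.** The framework of [9] raises the question of whether one of these two costs must always be paid, and at what rate they can be exchanged.

Existing impossibility results do not answer it. The Faber–Manteuffel theorem [5] concerns linear recurrences that produce orthogonal bases. It does not apply to methods that use the transpose, inspect coordinates, or compress their history nonlinearly. Lower bounds for general matrix-vector algorithms were proved by Nemirovsky [12], Chewi et al. [2], Dereziński, Epperly and Meyer [4], and Shamir [17]. They allow unlimited storage, so they cannot exceed $k$ on systems of grade $k$. The memory lower bound of [10] concerns nonsmooth convex minimization.

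We say that an algorithm *stores $m$ vectors* if it carries at most $mn+(k+1)^3$ real numbers from one product to the next. This includes $b$, if $b$ is kept. Section 2.1 gives the precise model. Let $\mathcal X_k$ be the set of systems $(A,b)$ of grade $k$.

**Theorem 1.1.** *Let $k,m\ge2$ and $n>10(k+1)^4$. Among all algorithms that store $m$ vectors and terminate on some nonempty open subset of $\mathcal X_k$, the least total number of direct and transposed products is*
$$
\boxed{\;k-1+\Big\lceil\frac{k-1}{m}\Big\rceil.\;}\tag{1.1}
$$
*This number is attained by a transpose-free algorithm that solves every system in $\mathcal X_k$ with probability one.*

**Example 1.2.** For $k=101$, BiCG uses about $200$ products. The optimal counts are as follows.

| Stored vectors $m$ | 2 | 4 | 10 | 50 | 99 | 100 |
|---|---|---|---|---|---|---|
| Products | 150 | 125 | 110 | 102 | 102 | 101 |

In general, $k-1$ vectors are needed to match the $k$ products of GMRES.

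**Our contribution.**

- We attach matrix polynomials to an arbitrary smooth algorithm and show that they satisfy the identities of a Krylov method, up to a rank independent of $n$. A reduction to block Krylov methods is also used in [2, 4]. Ours is obtained by differentiation, and it preserves storage.
- We prove that $k-1+t$ direct and $L$ transposed products suffice only if $mt+L\ge k-1$. This gives the lower bound in (1.1). The bound also applies to every method whose residual is guaranteed to be within a constant factor of the GMRES residual.
- We construct an algorithm attaining (1.1). A second algorithm shows that $(m-5)t+L\ge k$ is sufficient when $t\ge1$ and no Lanczos breakdown occurs. The exchange rate between transposes and storage is thus determined up to five vectors.

**Content.** Section 2 defines the model and the transfer polynomials. Section 3 proves the lower bounds. Section 4 gives the matching algorithms and analyzes the windowed projection operator of [9]. Section 5 concludes.

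## 2 Transfer Polynomial Approach

Throughout, $2\le k\le n$. For $(A,b)\in\mathcal X_k$, put $\mathcal K=\mathcal K_k$, and let $\chi$ be the monic polynomial of degree $k$ with $\chi(A)b=0$. Then $A\mathcal K=\mathcal K$ and $\chi(0)\ne0$. The solution is
$$
x_\star=q(A)b,\qquad q(\zeta)=\frac{1-\chi(\zeta)/\chi(0)}{\zeta},\qquad \deg q=k-1.\tag{2.1}
$$

If $z\perp\mathcal K_{k-1}$ and $z^\top A^{k-1}b=1$, then for every $w\in\mathbb R^n$,
$$
(A+wz^\top)^jb=A^jb\quad(j<k),\qquad (A+wz^\top)^kb=A^kb+w.\tag{2.2}
$$
Locally, $\mathcal X_k$ is defined by the $n-k$ equations expressing $A^kb\in\mathcal K_k$. By (2.2), their differentials are independent. Hence $\mathcal X_k$ is a smooth manifold of dimension $n^2+k$.

### 2.1 Algorithms with Limited Storage

An *algorithm with storage $S$* has states $\xi_i\in\mathbb R^S$ and runs as follows:
$$
\xi_0=\psi_0(b),\qquad r_i=\phi_i(\xi_{i-1}),\qquad
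\xi_i=\begin{cases}\psi_i(\xi_{i-1},Ar_i)&\text{at a direct step},\\ \psi_i(\xi_{i-1},A^\top r_i)&\text{at a transposed step},\end{cases}
\tag{2.3}
$$
for $i=1,\dots,T$. Its output is $r_{T+1}=\phi_{T+1}(\xi_T)$. There are $R$ direct and $L$ transposed steps, in a fixed order. The maps $\phi_i,\psi_i$ are arbitrary smooth maps, defined on open sets that contain the arguments that occur. Work and temporary storage between two products are not restricted.

The algorithm *terminates on* $\Omega\subseteq\mathcal X_k$ if its output is $x_\star$ for every input in $\Omega$.

**Remark 2.1.** Some regularity is necessary, since otherwise one real number could encode the whole history. The smooth model follows Abelson [1].

It covers every program built from arithmetic operations, square roots and comparisons that solves a subset of $\mathcal X_k$ of positive measure. Such a program has countably many computation paths. The inputs that follow a given path and are solved form a semialgebraic set. One of these sets has positive measure, so it contains a nonempty open set $\Omega$. After shrinking $\Omega$, the argument of each square root is either positive or identically zero, and in the second case we replace the root by $0$. This path has the form (2.3).

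A randomized program that succeeds with positive probability is covered as well. By Fubini's theorem, some fixed choice of its random numbers succeeds on a set of positive measure.

### 2.2 Proposition on Transfer Polynomials

Fix an input. Let $J_0$ and $\Phi_i$ be the Jacobians of $\psi_0$ and $\phi_i$. Let $J_i$ and $G_i$ be the Jacobians of $\psi_i$ in its first and second arguments. All are evaluated along the run. Define $S\times n$ matrix polynomials by
$$
\Xi_0=J_0,\qquad
\Xi_i(\zeta)=\begin{cases}(J_i+\zeta G_i\Phi_i)\,\Xi_{i-1}(\zeta)&\text{at a direct step},\\ J_i\,\Xi_{i-1}(\zeta)&\text{at a transposed step}.\end{cases}
\tag{2.4}
$$
This is the linearized algorithm, with a direct product replaced by multiplication by $\zeta$ and a transposed product replaced by zero.

Let $v_1,\dots,v_R$ be the arguments of the direct products, and let $v_{R+1}$ be the output. If $v_j$ is the vector $r_i$, its *transfer polynomial* is the $n\times n$ matrix polynomial
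$$
Q_j(\zeta)=\Phi_i\,\Xi_{i-1}(\zeta)=\sum_{\ell=0}^{j-1}Q_{j\ell}\zeta^\ell.
$$

The next proposition shows that linear relations among the vectors pass to their transfer polynomials.

**Proposition 2.2.** *Suppose that the algorithm terminates on a nonempty open set $\Omega\subseteq\mathcal X_k$ and that $R+L\le2k$. Put $\delta=9(k+1)^3$. There is a nonempty open set $\Omega'\subseteq\Omega$ on which the following holds. Whenever*
$$
\sum_{j=1}^{R+1}c_jv_j=p(A)b
$$
*for real numbers $c_j$ and a polynomial $p$, there is a subspace $\Gamma\subseteq\mathbb R^n$ with $\dim\Gamma\ge n-\delta$ such that $\chi$ divides every entry of*
$$
\gamma^\top\Big(\sum_jc_jQ_j(\zeta)-p(\zeta)I\Big),\qquad \gamma\in\Gamma.
$$

*Proof.* Consider two lists of vectors, both depending smoothly on the input. The first is
$$
b,\ Ab,\ \dots,\ A^kb,\ v_1,\ \dots,\ v_{R+1}.
$$
It has length $D=k+R+2$ and spans a space $\mathcal V\supseteq\mathcal K$. The second consists of the $L$ arguments of the transposed products and spans a space $\mathcal U$.

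Choose $\Omega'$ so that fixed sublists are bases of $\mathcal V$ and $\mathcal U$ throughout $\Omega'$. This is possible by lower semicontinuity of rank. The remaining vectors are combinations of the basis vectors with smooth coefficients. There are at most $(D^2+L^2)/4$ such coefficients.

Fix $(A,b)\in\Omega'$, and write $\alpha=\dim\mathcal V$ and $\beta=\dim\mathcal U$.

**Step 1: a space of variations.** A dot denotes differentiation along a tangent vector $(\dot A,\dot b)$ of $\mathcal X_k$. Let $\mathcal T$ be the space of tangent vectors for which

1. all the coefficients above have derivative zero;
2. the result $A^\top u$ of every transposed product has derivative zero.

Given the first condition, the second need only be imposed on a basis of $\mathcal U$. Therefore
$$
\dim\mathcal T\ge n^2-n\beta-(D^2+L^2)/4.\tag{2.5}
$$

By the first condition, each element of $\mathcal T$ defines a linear map $X:\mathcal V\to\mathbb R^n$ with $Xv=\dot v$ for every $v$ in the first list. Put $H=\dot A|_{\mathcal V}+AX$. Then $Hv$ is the derivative of $Av$. Taking $v=A^jb$ with $j<k$ gives
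$$
H=XA\quad\text{on }\mathcal K.\tag{2.6}
$$

Differentiating (2.3) gives $\dot\xi_0=J_0Xb$ and $\dot r_i=\Phi_i\dot\xi_{i-1}$. At a direct step it gives $\dot\xi_i=J_i\dot\xi_{i-1}+G_iHr_i$, and at a transposed step it gives $\dot\xi_i=J_i\dot\xi_{i-1}$. The recurrence (2.4) is the same linear system, with the inputs $Xb$ and $Hv_i$ replaced by $I$ and $\zeta Q_i$. Eliminating the states, we obtain matrices $C_{ji}$, independent of the tangent vector, such that
$$
Xv_j=C_{j0}Xb+\sum_{i=1}^{j-1}C_{ji}Hv_i,\qquad
Q_j=C_{j0}+\zeta\sum_{i=1}^{j-1}C_{ji}Q_i.\tag{2.7}
$$

**Step 2: almost every $H$ occurs.** Suppose that $H=0$. By (2.6), $X$ vanishes on $\mathcal K$, so $\dot b=0$. The results of all products also have derivative zero, and hence so do all states and all $r_i$. It follows that
$$
X=0,\qquad \dot A\,\mathcal V=0,\qquad \dot A^\top\mathcal U=0.
$$
Thus the linear map $(\dot A,\dot b)\mapsto H$ on $\mathcal T$ has a kernel of dimension at most $(n-\alpha)(n-\beta)$. By (2.5), its image $\mathcal H\subseteq\operatorname{Hom}(\mathcal V,\mathbb R^n)$ has codimension at most
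$$
\alpha\beta+\frac{D^2+L^2}{4}\le\frac{(D+L)^2}{2}\le\frac92(k+1)^2.
$$

Since $H=0$ implies $X=0$, we can write $X=\mathcal DH$ for a linear map $\mathcal D$ on $\mathcal H$. Extend $\mathcal D$ linearly to all of $\operatorname{Hom}(\mathcal V,\mathbb R^n)$.

**Step 3: iterating $\mathcal D$.** Consider the maps $H_0$ for which $H_e:=\mathcal D^eH_0$ lies in $\mathcal H$ for $e=0,\dots,R$. They form a subspace of codimension at most $\frac92(R+1)(k+1)^2\le\delta$. For $1\le e\le R+1$, the pair $(H,X)=(H_{e-1},H_e)$ satisfies (2.6) and (2.7).

We claim that
$$
H_ev_j=\sum_{\ell=0}^{j-1}Q_{j\ell}H_{e-\ell}\,b,\qquad 1\le j\le e\le R+1.
$$
The first identity in (2.7) gives $H_ev_j=C_{j0}H_eb+\sum_{i<j}C_{ji}H_{e-1}v_i$. Since $i\le e-1$, induction on $j$ applies to each $H_{e-1}v_i$. The second identity in (2.7) then gives the claim.

Put $Y=H_{R+1}$. By (2.6), $H_{R+1-\ell}=YA^\ell$ on $\mathcal K$. Therefore
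$$
Yv_j=\sum_\ell Q_{j\ell}\,YA^\ell b,\qquad j=1,\dots,R+1.\tag{2.8}
$$
Moreover, $Y=H_0A^{-R-1}$ on $\mathcal K$. As $H_0$ varies, the vectors $(Yb,\dots,YA^{k-1}b)$ therefore fill a subspace of $\mathbb R^{kn}$ of codimension at most $\delta$.

**Step 4: the rank bound.** Let $\sum_{\ell<k}N_\ell\zeta^\ell$ be the remainder of $\sum_jc_jQ_j-pI$ modulo $\chi$. Apply $Y$ to the assumed relation, and use (2.8) and $\chi(A)b=0$. This yields
$$
\sum_{\ell<k}N_\ell\,YA^\ell b=0.
$$
Hence the $n\times kn$ matrix $[N_0,\dots,N_{k-1}]$ has rank at most $\delta$. Take $\Gamma$ to be its left null space. ∎

**Corollary 2.3.** *If also $n>\delta$, then $R\ge k-1$, and on $\Omega'$,*
$$
A^{k-1}b\notin\mathcal K_{k-1}+\operatorname{span}\{v_1,\dots,v_{k-1}\}.
$$

*Proof.* If either statement fails, there is a relation $\sum c_jv_j=p(A)b$ with $\deg p=k-1$ that involves only indices $j\le k-1$. When $R<k-1$, this relation is (2.1). The polynomials $Q_j$ involved have degree at most $k-2$. For $\gamma\ne0$, the row $\gamma^\top(\sum c_jQ_j-pI)$ then has degree exactly $k-1$, so $\chi$ does not divide it. This contradicts $\dim\Gamma\ge n-\delta>0$. ∎

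## 3 Lower Bounds for Finite Termination

The argument has two parts. Before its $k$th direct product, the algorithm cannot distinguish among the polynomials $\chi$ in a family with at least $k-L$ parameters. Its stored data must therefore serve all of them, and this forces a space of polynomials to be large. We begin with the second part.

### 3.1 Lemma on Polynomial Interpolation

**Lemma 3.1.** *Let $\mathcal Z$ be a finite-dimensional real space of rows of $n$ polynomials. Let $\mathcal A$ be an affine space of monic polynomials of degree $k$, with $\dim\mathcal A=h\ge1$. Suppose that*
$$
\dim\{Z(0): Z\in\mathcal Z,\ \chi\text{ divides }Z\}\ge N\tag{3.1}
$$
*for all $\chi$ in a nonempty open subset of $\mathcal A$. Then $\dim\mathcal Z\ge(h+1)N$.*

*Proof.* The left side of (3.1) is the rank of $Z\mapsto(Z\bmod\chi,\,Z(0))$ minus the rank of $Z\mapsto Z\bmod\chi$. Both maps depend polynomially on $\chi$. Their ranks are therefore constant outside a proper algebraic subset $\mathcal E\subset\mathcal A$, and (3.1) holds for all $\chi\notin\mathcal E$.

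For $\lambda\in\mathbb R^h$ outside a proper algebraic subset, evaluation at $\lambda_1,\dots,\lambda_h$ is an isomorphism from the direction space of $\mathcal A$ onto $\mathbb R^h$. There is then a unique $\chi_\lambda\in\mathcal A$ that vanishes at these points. The map $\lambda\mapsto\chi_\lambda$ is rational. It is finite-to-one, because $\chi_\lambda$ has at most $k$ roots. Its image thus has dimension $h$ and is not contained in $\mathcal E$.

Let $\rho(\lambda_1,\dots,\lambda_j)$ be the rank of $Z\mapsto(Z(\lambda_1),\dots,Z(\lambda_j))$ on $\mathcal Z$, with $\rho=0$ for $j=0$. Choose $\lambda$ so that $\chi_\lambda\notin\mathcal E$ and so that each $\rho(\lambda_1,\dots,\lambda_j)$ takes its maximum over $\mathbb R^j$. Each requirement excludes only a proper algebraic subset.

Multiples of $\chi_\lambda$ vanish at all the $\lambda_i$. By (3.1),
$$
\rho(\lambda_1,\dots,\lambda_j,0)\ge\rho(\lambda_1,\dots,\lambda_j)+N,\qquad 0\le j\le h.
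$$
By maximality, $\rho(\lambda_1,\dots,\lambda_{j+1})\ge\rho(\lambda_1,\dots,\lambda_j,0)$ for $j<h$. Combining these inequalities gives $\dim\mathcal Z\ge\rho(\lambda_1,\dots,\lambda_h,0)\ge(h+1)N$. ∎

### 3.2 Trade-off among Storage, Direct Products and Transposed Products

**Theorem 3.2.** *Let $n>\delta=9(k+1)^3$. Suppose that an algorithm with storage $S$ terminates on a nonempty open subset of $\mathcal X_k$, using $R=k-1+t$ direct and $L$ transposed products, where $R+L\le2k$. Then $t\ge0$ and*
$$
tS+2n\ge(k-L+1)(n-\delta).\tag{3.2}
$$
*In particular, if the algorithm stores $m$ vectors and $n>10(k+1)^4$, then*
$$
mt+L\ge k-1.\tag{3.3}
$$

*Proof.* Corollary 2.3 gives $t\ge0$. If $L\ge k$, both inequalities are immediate, so assume $L<k$. Fix $(A,b)\in\Omega'$. Let $c$ be the number of steps completed before $v_k$ is formed, so that $v_k=r_{c+1}$.

**Inputs with the same past.** By Corollary 2.3, there is a vector $z$ with
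$$
z\perp\mathcal K_{k-1}+\operatorname{span}\{v_1,\dots,v_{k-1}\},\qquad z^\top A^{k-1}b=1.
$$
Let $\mathcal P$ be the space of polynomials $p$ of degree less than $k$ such that $u^\top p(A)b=0$ for the argument $u$ of every transposed product among the first $c$ steps. Then $\dim\mathcal P\ge k-L$. For $p\in\mathcal P$, put
$$
A_p=A+p(A)b\,z^\top.
$$
By (2.2), for small $p$ the system $(A_p,b)$ lies in $\Omega'$, and its polynomial is $\chi-p$.

The first $c$ products return the same results for $A_p$ as for $A$. The Jacobians of these steps, and $\Phi_{c+1}$, are therefore evaluated at the same points. Hence $\Xi:=\Xi_c$ and $Q_k=\Phi_{c+1}\Xi$ do not depend on $p$.

**A common space of polynomials.** Let $\mathcal Y_j$ be the real span of the rows of
$$
\Xi,\ \zeta\Xi,\ \dots,\ \zeta^{j-1}\Xi,\ \zeta^jQ_k.
$$
This space does not depend on $p$, and $\dim\mathcal Y_j\le jS+n$. The rows of $Q_k$ are combinations of those of $\Xi$, so $\mathcal Y_j+\zeta\mathcal Y_j\subseteq\mathcal Y_{j+1}$.

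We claim that, for every input $(A_p,b)$, the rows of the output polynomial $Q_{R+1}$ lie in $\mathcal Y_t$. For $t=0$ this is the definition of $\mathcal Y_0$. For $t\ge1$, step $c+1$ is direct, and
$$
\Xi_{c+1}=J_{c+1}\Xi+\zeta G_{c+1}Q_k
$$
has its rows in $\mathcal Y_1$. By (2.4), each of the $t-1$ later direct steps raises the index by at most one, and transposed steps do not raise it. This proves the claim.

Consequently, the rows of $I-\zeta Q_{R+1}$ lie in the fixed space
$$
\mathcal Z=\mathbb R^{1\times n}+\zeta\mathcal Y_t,\qquad \dim\mathcal Z\le tS+2n.
$$

**Divisibility.** Apply Proposition 2.2 to the input $(A_p,b)$ and its relation $v_{R+1}=q(A_p)b$ from (2.1). Since $\chi-p$ divides $1-\zeta q$, it divides
$$
\gamma^\top(I-\zeta Q_{R+1})=(1-\zeta q)\gamma^\top-\zeta\gamma^\top(Q_{R+1}-qI)
$$
for all $\gamma$ in a space of dimension at least $n-\delta$. This row belongs to $\mathcal Z$, and its value at $\zeta=0$ is $\gamma^\top$. Lemma 3.1 with $\mathcal A=\chi-\mathcal P$ now gives (3.2).

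Finally, let $S\le mn+(k+1)^3$. Since $t\le k+1$, inequality (3.2) implies
$$
n(mt+L-k+1)\ge-(k+1)\delta-t(k+1)^3\ge-10(k+1)^4>-n.
$$
The factor in parentheses is an integer, so (3.3) follows. ∎

*Proof of the lower bound in Theorem 1.1.* The number (1.1) is less than $2k$, so we may assume $R+L\le2k$. By (3.3), $m(t+L)\ge k-1$. Hence $R+L=k-1+t+L$ is at least (1.1). ∎

The bound also applies to methods that only promise a small residual.

**Corollary 3.3.** *Let $k,m,n$ be as in Theorem 1.1. Consider a program as in Remark 2.1 that stores $m$ vectors and uses at most $T$ products. Suppose that for every $b$ and every $A$ in some neighborhood of $I$, it returns with positive probability a point $x$ satisfying*
$$
\|Ax-b\|_2\le C(A,b)\min_{y\in\mathcal K_k}\|Ay-b\|_2,
$$
*where $C(A,b)<\infty$. Then $T\ge k-1+\lceil(k-1)/m\rceil$.*

*Proof.* The right side vanishes on $\mathcal X_k$. The systems of $\mathcal X_k$ with $A$ in the given neighborhood form an open subset of $\mathcal X_k$. It is nonempty, as diagonal matrices with $k$ distinct eigenvalues near $1$ show. Apply Remark 2.1 and the lower bound just proved. ∎

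**Remark 3.4.** An evaluation of $F(x)=Ax-b$ is a direct product once $b$ is stored. With one vector added to the count, the bounds therefore hold for limited-memory quasi-Newton methods with any update formula, scaling, step rule or compression of the history.

## 4 Algorithmic Implementation of the Bounds

### 4.1 An Optimal Transpose-Free Method

The method recovers $\chi$ from projections of the Krylov vectors, an idea used in [3, 11]. It stores equally spaced powers, in the manner of Paterson and Stockmeyer [14]. Two further devices are needed to reach (1.1) exactly. We express $x_\star$ through $A^tb,\dots,A^{k-1+t}b$, and we evaluate this expression without a separate accumulator.

**Lemma 4.1.** *Let $m\ge2$ and $t\ge1$, and let $f_1,\dots,f_m\in\mathbb R^n$. Let $g_1,\dots,g_m$ be real polynomials with $\deg g_1\le t$ and $\deg g_i<t$ for $i\ge2$. Then $\sum_ig_i(A)f_i$ can be computed with $t$ direct products, the first being $Af_1$, while only $m$ vectors are kept between products.*

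*Proof.* Compute $Af_1$. If $g_2\ne0$, choose a real $\theta$ with $g_2(\theta)\ne0$. Put $\eta=g_1(\theta)/g_2(\theta)$ and write $g_1-\eta g_2=(\zeta-\theta)\tilde g$. Then
$$
g_1(A)f_1+g_2(A)f_2=\tilde g(A)(Af_1-\theta f_1)+g_2(A)(f_2+\eta f_1).
$$
If $g_2=0$, write $g_1=\zeta\tilde g+g_1(0)$ and replace $(f_1,f_2)$ by $(Af_1,f_1)$.

In both cases the sum is now expressed through $m$ vectors and polynomials of degree at most $t-1$. If $t=1$, we are done.

Otherwise, renumber so that $g_1$ has the largest degree. Subtract multiples $\eta_ig_1$ from the other $g_i$ so that their degrees are less than $t-1$, and replace $f_1$ by $f_1+\sum_{i\ge2}\eta_if_i$. The sum is unchanged, and induction applies. ∎

Replacing $m$ by $\min\{m,k\}$ does not change (1.1), so we assume $m\le k$.

> **Algorithm 1. Optimal Termination with $m$ Stored Vectors**
>
> 1. Set $t=\lceil(k-1)/m\rceil$ and $e_i=\max\{0,\,k-1-(i-1)t\}$ for $i=1,\dots,m$. Draw $\theta_1,\dots,\theta_k$ independently and uniformly from $[0,1]$. Define $Pv=\big(\sum_{i=1}^n v_i\theta_j^{\,i}\big)_{j=1}^k$.
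> 2. Compute $Ab,\dots,A^{k-1}b$ in turn. Record $PA^jb$ for $0\le j<k$. Keep only the current vector and the vectors $f_i=A^{e_i}b$.
> 3. Compute $Af_1=A^kb$, and find $\chi$ from the equation $P\chi(A)b=0$.
> 4. From $\chi$, find polynomials with $\deg g_1\le t$ and $\deg g_i<t$ for $i\ge2$ such that $x_\star=\sum_ig_i(A)f_i$.
> 5. Evaluate this sum by Lemma 4.1. Its first product is the one made in Step 3.

**Proposition 4.2.** *For every system in $\mathcal X_k$, Algorithm 1 returns $x_\star$ with probability one. It stores $m$ vectors and uses $k-1+t$ direct products.*

*Proof.* A basis of $\mathcal K$ gives $k$ linearly independent polynomials $\theta\mapsto\sum_iv_i\theta^i$. Their evaluation matrix at $k$ random points is nonsingular with probability one. Then $P$ is injective on $\mathcal K$, and Step 3 determines $\chi$.

Since $\chi(0)\ne0$, the vectors $A^tb,\dots,A^{k-1+t}b$ form a basis of $\mathcal K$. The coordinates of $x_\star$ in this basis are the coefficients of $\zeta^{-t-1}$ modulo $\chi$.

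The term $g_1(A)f_1$ supplies the exponents $k-1,\dots,k-1+t$. For $i\ge2$, the term $g_i(A)f_i$ supplies the exponents $e_i,\dots,e_{i-1}-1$. Since $mt\ge k-1$, we have $e_m\le t$. All required exponents are thus available, and Step 4 is possible.

In Step 2, the current vector occupies the place of $f_1$. The stored scalars are the $k$ points, the $k(k+1)$ projections, and at most $mt+1\le2k$ polynomial coefficients. Their number is below $(k+1)^3$. Step 2 uses $k-1$ products, and Steps 3 and 5 together use $t$. ∎

This completes the proof of Theorem 1.1.

### 4.2 A Method with Transposed Products

By (3.3), $L$ transposed products can save at most about $L/m$ direct ones. We now show that a saving of this size is possible. The method performs $L$ steps of the Lanczos recurrence underlying BiCG and then stops enlarging the left space.

Put $\mu(p)=b^\top p(A)b$. Assume that the Hankel matrices
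$$
\big(\mu(\zeta^{i+j})\big)_{0\le i,j<\ell},\qquad \ell=1,\dots,L,\tag{4.1}
$$
are nonsingular. This is the usual condition that the Lanczos process does not break down. For $L\le k$ it defines an open subset of $\mathcal X_k$, which is nonempty because it contains all systems with symmetric $A$.

**Proposition 4.3.** *Let $1\le L<k$, $m\ge6$ and $t=\lceil(k-L)/(m-5)\rceil$. There is an algorithm that stores $m$ vectors, uses $L$ transposed and $k-1+t$ direct products, and solves with probability one every system in $\mathcal X_k$ for which the matrices (4.1) are nonsingular.*

*Proof.* By assumption there are monic polynomials $\pi_0,\dots,\pi_L$ with $\deg\pi_j=j$ and $\mu(\zeta^i\pi_j)=0$ for $i<j$. For $j<L$, we have $\mu(\zeta^j\pi_j)\ne0$ and
$$
\pi_{j+1}=(\zeta-\alpha_j)\pi_j-\beta_j\pi_{j-1},\qquad \pi_{-1}=0,
$$
where $\alpha_j,\beta_j$ are determined by the moments $\mu(\zeta^i)$ with $i\le2j+1$. Continue the sequence by
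$$
\pi_{j+1}=\zeta\pi_j-c_j\pi_{L-1},\qquad c_j=\frac{\mu(\zeta^L\pi_j)}{\mu(\zeta^{L-1}\pi_{L-1})},\qquad L\le j<k.\tag{4.2}
$$
By induction, $\mu(\zeta^i\pi_j)=0$ whenever $i<L\le j$.

The algorithm first uses $L$ transposed products to compute $\tilde b=(A^\top)^Lb$ and the moments of order at most $L$. It then uses $k$ direct products to compute $\pi_1(A)b,\dots,\pi_k(A)b$. Since $\tilde b^\top\pi_j(A)b=\mu(\zeta^L\pi_j)$, the moments up to order $L+j$ are known once $\pi_j(A)b$ is known. All recurrence coefficients are therefore available when needed. The projections $P\pi_j(A)b$ determine $\chi$, as in Algorithm 1.

Expand $\chi$ in the basis $\pi_0,\dots,\pi_k$. The equations $\mu(\zeta^i\chi)=0$ for $i=0,\dots,L-1$ show successively that the coefficients of $\pi_0,\dots,\pi_{L-1}$ vanish.

Write $\hat p=(p-p(0))/\zeta$. Then $q=-\hat\chi/\chi(0)$, and (4.2) gives $\hat\pi_{j+1}=\pi_j-c_j\hat\pi_{L-1}$. Hence
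$$
q\in\operatorname{span}\{\hat\pi_{L-1},\hat\pi_L,\pi_L,\dots,\pi_{k-1}\}.
$$
Also by (4.2), for $L\le j\le j+i<k$ the difference $\pi_{j+i}-\zeta^i\pi_j$ equals $\pi_{L-1}$ times a polynomial of degree less than $i$. It follows that $x_\star=\sum_pg_p(A)\,p(A)b$ with $\deg g_p<t$, where $p$ ranges over
$$
\hat\pi_{L-1},\qquad\hat\pi_L,\qquad\pi_{L-1},\qquad\pi_{L+it}\quad(i\ge0,\ L+it<k).
$$

There are at most $m-2$ such polynomials. We keep the corresponding vectors $p(A)b$, together with $\tilde b$ and the current vector. The first two are obtained without further products from $\hat\pi_{j+1}=\pi_j-\alpha_j\hat\pi_j-\beta_j\hat\pi_{j-1}$, and only five vectors are in use during that stage. The stored scalars number at most $k^2+9k+1\le(k+1)^3$.

Finally, Horner's rule evaluates the sum with $t-1$ direct products, using the place of the current vector as accumulator. ∎

### 4.3 The Projection Operator with a Window

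We return to the improved projection method for BGM in [9], which is called IP-BGM($d$) there. Take $x_0=0$, $B_0=I$ and unit steps $s_j=-B_j^{-1}(Ax_j-b)$. Let $\tilde s_j$ be the component of $s_j$ orthogonal to the previous $\min\{j,d\}$ steps, and update
$$
B_{j+1}=B_j+(A-B_j)\frac{\tilde s_j\tilde s_j^\top}{\tilde s_j^\top\tilde s_j}.
$$
The termination results of [9] require the full history. For a window, the nested subspace arguments of O'Leary [13] and of Sonneveld and van Gijzen [18] adapt directly, and they give a count of the same form as (1.1).

**Proposition 4.4.** *If the matrices $B_j$ are nonsingular, IP-BGM($d$) solves a system of grade $k$ in at most $k+\lceil k/(d+1)\rceil$ steps.*

*Proof.* Put $E_j=I-A^{-1}B_j$ and $\varepsilon_j=x_j-x_\star$. Then
$$
s_j=-(I-E_j)^{-1}\varepsilon_j,\qquad \varepsilon_{j+1}=E_js_j,\qquad E_{j+1}=E_j\Big(I-\frac{\tilde s_j\tilde s_j^\top}{\tilde s_j^\top\tilde s_j}\Big).
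$$
By induction, $E_j$ annihilates the previous $\min\{j,d+1\}$ steps. Hence $E_j\tilde s_j=E_js_j$. Also, if $s_j$ lies in the span of those steps, then $\varepsilon_{j+1}=0$.

Let $\mathcal G$ be an $E_j$-invariant space of dimension $g$ that contains $\varepsilon_j$. For all $i\ge j$, the formulas above give $s_i\in\mathcal G$ and $E_{i+1}\mathcal G\subseteq E_i\mathcal G\subseteq\mathcal G$.

If $g\le d+1$, one of $s_j,\dots,s_{j+g}$ depends on its predecessors in this list. The method then ends within $g+1$ steps.

If $g>d+1$ and the method does not end within $d+2$ steps, then $s_j,\dots,s_{j+d}$ are independent. The space $E_{j+d+1}\mathcal G$ then has dimension at most $g-d-1$. It contains $\varepsilon_{j+d+2}$ and is invariant under $E_{j+d+2}$.

By induction on $g$, at most $g+\lceil g/(d+1)\rceil$ steps are needed. Take $j=0$ and $\mathcal G=\mathcal K$. ∎

The first residual is $-b$, so the method uses at most $k-1+\lceil k/(d+1)\rceil$ products. This is within one of (1.1) for $m=d+1$. However, IP-BGM also carries the matrix $B_j$, and Algorithm 1 shows that this extra storage is not needed for that count.

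## 5 Conclusion

This paper determines the exact number of products needed for finite termination with $m$ stored vectors in large dimension, whether or not the transpose is available.

Section 2 shows that every smooth algorithm has transfer polynomials that obey the identities of a Krylov method up to bounded rank. Section 3 derives from them the inequality $mt+L\ge k-1$. Section 4 attains it exactly for $L=0$, and up to five vectors and one product for $0<L<k$. For the two operators of [9], this means that limited storage always costs extra products, and that access to $(B_j-A)^\top$ cannot lower the optimal total.

The results concern exact arithmetic. Algorithm 1 needs $k$ in advance and uses a monomial basis, so it establishes optimality but is not proposed as a numerically stable solver. We have not tried to minimize the dimension threshold $10(k+1)^4$, and the proof does not cover systems whose grade is comparable to $n$.
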